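# Transformers Learn to Handle Endogeneity Without Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformers can perform instrumental variable (IV) regression in context after pretraining on prompts whose final label is free of confounding. Such labels require a simulator, or one experiment per task. We determine what can be learned without them. Consider $N$ tasks from an unknown distribution, each with $p$ regressors, $q$ instruments of strength $\lambda$, and $2m$ confounded samples beyond the context. Put $\ell=\min\{\log N,m\}$ and $\kappa^2=m\lambda^2/\sqrt{(p+\ell)(q+\ell)}$. We show that the cost of having no experiments is an excess loss of $\exp(-\Theta(\kappa\ell))$, with absolute constants. The upper bound trains any bounded transformer class on labels computed efficiently from the confounded data. A similar bound holds for a model trained only by next-token prediction: its rollouts recover the Bayes-optimal causal coefficients. The lower bound holds for every algorithm. Hence experiments are unnecessary when $\kappa$ is large. For fixed dimensions and fixed $m\lambda^2$, excess loss $\varepsilon$ requires $\exp(\Omega(\log^2(1/\varepsilon)))$ confounded tasks, whereas polynomially many experiments suffice.

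## 1 Introduction

A transformer pretrained on many regression tasks can solve a new task from the examples in its prompt (Garg et al., 2022; Bai et al., 2023). Liang, Balasubramanian and Lai (2024) extended the theory of this in-context learning (ICL) ability to regression with *endogeneity*. They showed that transformers can implement two-stage least squares (2SLS), and they bounded the excess loss after pretraining. They also observed that trained models outperform 2SLS when the instruments are weak.

Their pretraining scheme has a special feature. The context samples are confounded, but the confounder is switched off for the query. Each training label is therefore the outcome of an experiment. A simulator can supply these labels, but the model then learns the simulator's task distribution. In a corpus of real observational datasets, the labels do not exist.

The obvious substitutes fail. Regressing on confounded outcomes teaches the model to reproduce the confounding. Labelling each task by its own 2SLS estimate teaches it the finite-sample bias of 2SLS, which does not decrease with the number of tasks. This leads to the question:

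> *Can transformers learn to handle endogeneity from confounded data alone, and how much more data do they need?*

We answer it in every regime of $N$, $p\le q\le m$ and $\lambda$ covered below, up to absolute constants in the exponent. Our contributions are as follows.

- We construct a label for each task from its confounded samples. Its bias is exponentially small, and its variance is small enough to average out across tasks (Theorem 2.1). The data need only be sub-Gaussian.
- We show that pretraining on these labels competes with the best transformer in the class under the *causal* loss. The price is one additional term $e^{-c\kappa\ell}$ (Theorem 3.1).
- We show that next-token prediction also suffices. A sequence model with excess log-loss $\eta$ yields coefficients within mean squared error $O(\eta+e^{-c\kappa\ell})$ of the Bayes estimator, with $1/\eta$ in the role of $N$ (Theorem 3.2).
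- We prove that every method loses at least $ce^{-C\kappa\ell}$ in both settings (Theorem 3.3). This locates the threshold $m\lambda^2\asymp\sqrt{(p+\log N)(q+\log N)}$ above which confounded data replace experiments.

### 1.1 Related works

**In-context Learning.** The closest work is Liang et al. (2024), whose guarantee uses unconfounded query labels. Causal foundation models, including those for IV problems, obtain their targets from a simulator (Balazadeh et al., 2026). So does the pretraining theory of Zhang (2026). Zhang et al. (2024) train without causal labels, but assume that there is no hidden confounding. The idea of reading a posterior from generated continuations is predictive resampling (Fong et al., 2023). It lets the continuation grow without bound, whereas ours has the length seen in training. We know of no earlier upper or lower bounds for learning in-context IV regression from confounded tasks.

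**Instrumental Variable Regression.** Weak instruments bias 2SLS (Staiger and Stock, 1997), and no unbiased estimator exists if the first stage is unrestricted (Hirano and Porter, 2015). Andrews and Armstrong (2017) obtain one for a single regressor, given the sign of the first stage and a Gaussian reduced form with known covariance. We assume none of these. Work that pools many weak instruments typically estimates one common structural function (van der Laan et al., 2025), while here each task has its own coefficient. Our sample splitting follows Angrist and Krueger (1995).

**Polynomial Methods.** Pairing an unbiased estimate of a polynomial approximation with a moment-matching lower bound goes back to Lepski et al. (1999) and Cai and Low (2011). Kong and Valiant (2018) estimate polynomial approximations of a matrix inverse. Vinayak et al. (2019) study populations of binomial parameters, where the usable degree is $\min\{m,\sqrt{m\log N}\}$. Our degree reduces to theirs when $p$ and $q$ are bounded. Kang et al. (2026) treat empirical Bayes estimation of smooth functions of a scalar parameter. Removing bias with imaginary Gaussian noise is due to Stefanski (1989), and our complex weights are a distribution-free analogue. Our lower bound uses second-moment calculations for spiked matrices, as in Perry et al. (2018).

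*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm. For complex matrices, $\top$ denotes the transpose without conjugation and $*$ the conjugate transpose. $T_k$ is the Chebyshev polynomial of degree $k$, and $e_1$ is the first coordinate vector. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 Endogeneity and Nearly Unbiased Instrumental Variable Regression

A *task* consists of a vector $\beta\in\mathbb R^p$ and a law for $(z,x,y)\in\mathbb R^q\times\mathbb R^p\times\mathbb R$. We write
$$y=\beta^\top x+\epsilon_1,\qquad M:=\mathbb E[zx^\top].$$
The noise $\epsilon_1$ may be correlated with $x$. Tasks are drawn from an unknown meta distribution $\pi$. From a task we observe $n+2m$ independent samples, called a *confounded sequence*. The first $n$ form the context $\mathcal D$, and the rest form the continuation $\mathcal D'$.

Throughout, $p\le q\le m$ and $0<\lambda\le1/12$, and all tasks satisfy the following assumptions.

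**Assumption 1 (Instrumental variable).** $\mathbb E[z\epsilon_1]=0$.

**Assumption 2 (Regularity conditions).** $\|\beta\|\le1$ and $\|M\|\le1/2$. For all unit vectors $a,b$, we have $\mathbb E e^{\langle a,z\rangle^2/9}\le2$ and $\mathbb E e^{\langle b,(x,y)\rangle^2/9}\le2$.

The numerical constants fix the units. The first stage may be nonlinear, and the noise may be heteroscedastic with unknown law. After rescaling, the Gaussian tasks of Liang et al. (2024) with bounded parameters are included.

**Definition 2.1 (Instrument strength).** A task is *$\lambda$-relevant* if $\sigma_{\min}(M)\ge\lambda$. For $\ell\ge1$, define
$$d_\ell:=\sqrt{(p+\ell)(q+\ell)},\qquad \kappa_\ell:=\lambda\sqrt{m/d_\ell}.$$

Our label solves the equation $M\beta=\mathbb E[zy]$ by Chebyshev-accelerated gradient descent. The sample moments are formed with random complex weights.

**Algorithm 1 (Labelling a task).** The inputs are $\mathcal D'$, $\lambda$ and a number of steps $k$. If $k=0$, output $0$.

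1. Split $\mathcal D'$ into halves $I_1,I_2$ of size $m$.
2. Independently draw $G_1,G_2\sim\mathrm{Gamma}(m+1,1)$ and angles $\psi_j$ with density proportional to $1+\cos\psi$ on the circle.
3. For $a=1,2$, form the complex $q\times(p+1)$ matrix
$$[M_a,\ b_a]:=\frac1{G_a}\sum_{j\in I_a}2e^{\mathrm i\psi_j}\,z_j\,(x_j^\top,\ y_j).$$
4. Put $\alpha_0=\frac{1+\lambda^2}{1-\lambda^2}$, $\alpha=\frac2{1-\lambda^2}$ and $t_j=T_j(\alpha_0)$. Starting from $\beta^{(0)}=0$ and $\beta^{(1)}=\frac{\alpha}{\alpha_0}M_1^\top b_2$, iterate
$$t_{j+1}\beta^{(j+1)}=2t_j\Big(\alpha_0\beta^{(j)}-\alpha M_1^\top(M_2\beta^{(j)}-b_2)\Big)-t_{j-1}\beta^{(j-1)}.$$
5. Output $\tilde\beta:=\operatorname{Re}\beta^{(k)}$.

The algorithm can be run in $O(kmq)$ arithmetic operations.

**Theorem 2.1 (Bias and size of the label).** *There is an absolute constant $c_1>0$ with the following property. Let $1\le\ell\le m$ and*
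$$k=k_\ell:=\big\lfloor c_1\ell\sqrt{m/d_\ell}\,\big\rfloor .$$
*Fix a task. Put $\gamma=e^{-\lambda k}$ if it is $\lambda$-relevant, and $\gamma=1$ otherwise. Then*
$$\|\mathbb E\tilde\beta-\beta\|\le2\gamma,\qquad \mathbb P\{\|\tilde\beta\|>20+40\gamma e^{u/4}\}\le Ce^{-u}\quad\text{for all }u\ge\ell. \tag{1}$$
*In particular, $\mathbb E\|\tilde\beta\|^2\le C(1+\gamma^2e^{\ell/2})$.*

**Remark 2.1.** We have $e^{-\lambda k_\ell}\le2e^{-c_1\kappa_\ell\ell}$. With weak instruments, $\tilde\beta$ can be a very poor estimate of $\beta$. It is still a good training label, because pretraining averages its noise over roughly $e^\ell$ tasks.

The proof is given in Appendix A.

## 3 Transformers Learn from Confounded Data

### 3.1 Pretraining and Excess Loss Bound

A prompt is $H=(\mathcal D,z_{n+1},x_{n+1})$. Given the task, we require that $H$ is independent of $\mathcal D'$ and that $\mathbb E[x_{n+1}x_{n+1}^\top]\preceq I$. For example, $x_{n+1}$ may be an intervention chosen by the user. As in Liang et al. (2024), the target is the unconfounded outcome:
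$$y_{n+1}=\beta^\top x_{n+1}+\epsilon_{n+1},\qquad L_\pi(f):=\mathbb E\big(y_{n+1}-f(H)\big)^2 .$$
Here $\epsilon_{n+1}$ has mean zero and variance at most one, given the task and $H$. The Bayes predictor is $f_\pi^\star(H)=x_{n+1}^\top\mathbb E[\beta\mid H]$.

The pretraining corpus consists of $N$ independent pairs $(H_j,\mathcal D_j')$, each from a fresh task. **It contains no value of $y_{n+1}$.** We compute $\tilde\beta_j$ from $\mathcal D'_j$ and take a measurable minimizer
$$\hat f\in\arg\min_{f\in\mathcal F}\ \frac1N\sum_{j=1}^N\big(\tilde\beta_j^\top x_{n+1,j}-f(H_j)\big)^2. \tag{2}$$

**Definition 3.1 (Complexity).** A class $\mathcal F$ of predictors bounded by $B\ge1$ has complexity $h\ge1$ if, for every $\delta\in(0,1]$, it is covered by at most $(e/\delta)^h$ sup-norm balls of radius $\delta B$.

Consider the clipped transformers of Liang et al. (2024) on bounded prompts, with $J$ layers, $d_\theta$ parameters, parameter norm at most $B_\theta$ and clipping radius $R$. They have complexity $h=O(Jd_\theta\log(2+B_\theta+R))$; see the proof of Theorem 20 in Bai et al. (2023).

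**Theorem 3.1 (Excess loss without experiments).** *Let $\mathcal F$ have bound $B$ and complexity $h\le N/e$. Put $\ell=\min\{\log(N/h),m\}$ and use $k_\ell$ steps in Algorithm 1. For every $\pi$,*
$$\mathbb EL_\pi(\hat f)-\inf_{f\in\mathcal F}L_\pi(f)\le CB^2\left(\sqrt{\frac hN}+e^{-c\kappa_\ell\ell}+\sqrt{\pi\{\sigma_{\min}(M)<\lambda\}}\right).$$

The first term is the usual bound for training on the true labels. The last term vanishes if all tasks are $\lambda$-relevant. The comparison is with the best member of $\mathcal F$, so $\hat f$ retains any advantage that this member has over 2SLS, up to the stated error. At test time only the prompt is used.

### 3.2 Extracting the Coefficients from a Next-Token Model

Now suppose that a sequence model has been trained on confounded sequences by next-token prediction. It defines a law $Q(\cdot\mid\mathcal D)$ for the continuation. Let $P_\pi(\cdot\mid\mathcal D)$ be the true conditional law. By the chain rule, the model's excess log-loss, summed over the continuation, is
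$$\mathcal K_\pi(Q):=\mathbb E\,\mathrm{KL}\big(P_\pi(\cdot\mid\mathcal D)\,\|\,Q(\cdot\mid\mathcal D)\big).$$

**Algorithm 2 (Extracting the coefficients).** The inputs are $Q$, $\mathcal D$, $\lambda$ and $\eta\in(0,1/e]$.

1. Put $\ell=\min\{\log(1/\eta),m\}$ and $R_\ell=20+40e^{-\lambda k_\ell}e^{\ell/4}$.
2. Generate $\lceil1/\eta\rceil$ independent continuations from $Q(\cdot\mid\mathcal D)$.
3. Label each by Algorithm 1 with $k_\ell$ steps, and project each label onto the ball of radius $R_\ell$.
4. Output their average $\hat\beta_Q$.

**Theorem 3.2 (Next-token prediction suffices).** *If $\pi$ is supported on $\lambda$-relevant tasks and $\mathcal K_\pi(Q)\le\eta$, then*
$$\mathbb E\big\|\hat\beta_Q-\mathbb E[\beta\mid\mathcal D]\big\|^2\le C\big(\eta+e^{-c\kappa_\ell\ell}\big).$$

If the query is independent of the task and the context, this also bounds the excess loss of $x_{n+1}^\top\hat\beta_Q$ over $f^\star_\pi$. There is no condition on $n$. The theorem applies even when $n<p$, where 2SLS is undefined.

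### 3.3 A Matching Lower Bound

The exponential term in both theorems is unavoidable.

**Theorem 3.3 (Lower bound).** *Let $n\le2m$, $N\ge q+2$ and $\ell=\min\{\log N,m\}$. Take the query $(z_{n+1},x_{n+1})=(0,e_1)$. Each statement below holds for some pair $\pi_+,\pi_-$ supported on $\lambda$-relevant tasks.*

*(i) Every algorithm that maps $N$ confounded sequences to a predictor $\hat f$ satisfies*
$$\max_{\pi\in\{\pi_+,\pi_-\}}\big\{\mathbb EL_\pi(\hat f)-L_\pi(f^\star_\pi)\big\}\ge ce^{-C\kappa_\ell\ell}.$$

*(ii) The same holds with $f_\pi^\star$ replaced by the best constant predictor, and the right side divided by $d_\ell$.*

*(iii) A single model $Q$ has $\mathcal K_{\pi_\pm}(Q)\le1/N$, and every predictor built from $Q$ obeys the lower bound in (i).*

*If $\log N\le m$, all tasks can be taken Gaussian.*

Part (ii) shows that the difficulty is present for any transformer class that contains the constants in $[-1,1]$. The proof lets the sign of the causal effect oscillate with the first-stage strength along $\lceil p/2\rceil$ random directions. The oscillation is nearly invisible in the data, but it moves the average effect.

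### 3.4 The Price of Having No Experiments

Define the minimax excess loss
$$\mathcal R(N,h):=\sup_{\mathcal F}\ \inf_{\hat f}\ \sup_\pi\ \Big\{\mathbb EL_\pi(\hat f)-\inf_{f\in\mathcal F}L_\pi(f)\Big\}.$$
Here $\mathcal F$ has bound $1$ and complexity $h$, and $\hat f$ is any algorithm, with output not necessarily in $\mathcal F$. The inner supremum is over meta distributions on $\lambda$-relevant tasks and over queries as in Section 3.1.

**Corollary 3.1 (Minimax rate and number of tasks).** *Let $n\le2m$, $N\ge q+2$, $\ell=\min\{\log N,m\}$ and $\mu=\lambda\sqrt m$.*

*(i) If $h\le\sqrt N$, then*
$$ce^{-C\kappa_\ell\ell}\le\mathcal R(N,h)\le C\big(\sqrt{h/N}+e^{-c\kappa_\ell\ell}\big).$$

*(ii) Let $0<\varepsilon\le c$, $s=\log(1/\varepsilon)$ and*
$$\Lambda:=(pq)^{1/4}\,\frac s\mu+q^{1/3}\Big(\frac s\mu\Big)^{4/3}+\Big(\frac s\mu\Big)^2 .$$
*Then $\mathcal R(N,h)\le\varepsilon$ requires $s\le C\lambda m$ and $N\ge e^{c\Lambda}$. Conversely, it holds whenever $s\le c\lambda m$ and $N\ge Ch\varepsilon^{-2}e^{C\Lambda}$.*

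With experiments, $Ch\varepsilon^{-2}$ tasks suffice for every $\lambda$. Without them, and for $\log N\le m$, the bound $\sqrt{h/N}$ is recovered once $\kappa_\ell\ge C$. When $\kappa_\ell\le1$ and $h\le\sqrt N$, part (i) gives four regimes, each up to an absolute prefactor:

| Size of the corpus | Minimax excess loss |
|---|---|
| $\log N\le p$ | $\exp\big(-\Theta(\mu\log N/(pq)^{1/4})\big)$ |
| $p\le\log N\le q$ | $\exp\big(-\Theta(\mu(\log N)^{3/4}/q^{1/4})\big)$ |
| $q\le\log N\le m$ | $\exp\big(-\Theta(\mu\sqrt{\log N})\big)$ |
| $\log N\ge m$ | $\exp(-\Theta(\lambda m))$ |

The last row is a failure of identification, which no number of tasks can repair. It also shows that a large enough corpus can use any instruments with $\lambda\gg1/m$, far below the weak-instrument scale $1/\sqrt m$ of a single task.

The proofs for this section are given in Appendix B.

## 4 Conclusion

Transformers can learn in-context IV regression without seeing an unconfounded outcome. They can be trained on labels computed from confounded data, or trained by next-token prediction and then read out through rollouts. In both cases the cost is $\exp(-\Theta(\kappa_\ell\ell))$, and no method avoids it in the worst case.

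We do not match the absolute constants in the exponent, and our algorithms take $\lambda$ as an input. Like Liang et al. (2024), we analyze a minimizer of the training loss rather than the optimizer that finds it. The results are theoretical, and we report no simulations.

## A Proofs for Section 2

### A.1 Proof of Theorem 2.1

Define the polynomials
$$r_k(w):=\frac{T_k(\alpha_0-\alpha w)}{T_k(\alpha_0)},\qquad P_k(w):=\frac{1-r_k(w)}w .$$
The Chebyshev recurrence gives $t_{j+1}P_{j+1}=2t_j\big((\alpha_0-\alpha w)P_j+\alpha\big)-t_{j-1}P_{j-1}$. Hence
$$\beta^{(k)}=P_k(A)M_1^\top b_2,\qquad A:=M_1^\top M_2. \tag{3}$$
By Assumption 1, $W:=\mathbb E[z(x^\top,y)]=[M,M\beta]$, and $\|W\|\le1$. Put $\Delta_a:=[M_a,b_a]-W$. Let $\Pi$ be the real orthogonal projector onto the range of $M$. We need four lemmas.

**Lemma A.1 (Exact unbiasedness).** *If $F$ is a polynomial of degree at most $m$ in the entries of a matrix, then $\mathbb EF([M_a,b_a])=F(W)$.*

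*Proof.* It suffices to treat a product of $j\le m$ entries. Expand it as $G_a^{-j}$ times a sum over $j$-tuples of sample indices. We have $\mathbb E[2e^{\mathrm i\psi}]=1$ and $\mathbb E[e^{\mathrm il\psi}]=0$ for every integer $l\ge2$. So any tuple with a repeated index contributes zero. Each of the $m!/(m-j)!$ other tuples contributes $F(W)$. Finally, $\mathbb EG_a^{-j}=(m-j)!/m!$. ∎

**Lemma A.2 (Growth off the real line).** *Let $0\le s\le1/2$ and $\rho>0$. If $w\in\mathbb C$ satisfies $|w-s^2|\le2s\rho+\rho^2$, then $|r_k(w)|\le2(1+12\rho)^{2k}$. If also $s\ge\lambda$, then $|r_k(w)|\le2e^{-\lambda k}(1+12\rho)^{2k}$.*

*Proof.* Write $\alpha_0-\alpha w=\cos\phi$ with $\phi\in\mathbb C$, and put $g(w)=|\operatorname{Im}\phi|$. Then $|T_k(\cos\phi)|\le e^{kg(w)}$ and
$$\cosh g(w)=\frac{|\cos\phi-1|+|\cos\phi+1|}{2}=\frac{|w-\lambda^2|+|1-w|}{1-\lambda^2}. \tag{4}$$
Put $a=2\operatorname{artanh}\lambda\ge2\lambda$, so that $\cosh a=\alpha_0$. Then $|r_k(w)|\le2e^{k(g(w)-a)}$.

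We claim that
$$\cosh g(w)\le\cosh g(s^2)+12(\lambda\rho+\rho^2). \tag{5}$$
Let $\omega=w-s^2$. If $s\le\max\{2\lambda,\rho\}$, the last numerator in (4) exceeds its value at $s^2$ by at most $2|\omega|\le8\lambda\rho+6\rho^2$. Otherwise $|\omega|\le3s\rho$, $s^2-\lambda^2\ge3s^2/4$ and $1-s^2\ge3s^2$. Apply the inequality
$$|b\pm\omega|\le b\pm\operatorname{Re}\omega+\frac{|\omega|^2}{2b},\qquad b>0,$$
to both terms of the numerator. The linear terms cancel, and the increase is at most $6\rho^2+\frac32\rho^2$. Since $1-\lambda^2\ge3/4$, (5) follows in both cases.

Put $t=2\log(1+12\rho)$. Then $\sinh t\ge12\rho$ and $\cosh t-1\ge72\rho^2$. So for every $a'\ge\lambda$,
$$\cosh(a'+t)\ge\cosh a'+12(\lambda\rho+\rho^2).$$
We always have $g(s^2)\le a$, and taking $a'=a$ gives $g(w)\le a+t$. If $s\ge\lambda$, then $g(s^2)=0$, and taking $a'=a/2$ gives $g(w)\le a/2+t$. Both bounds follow. ∎

**Lemma A.3 (Stability).** *Suppose $\rho>0$, $\|\Pi\Delta_1\|\le\rho$, $\|\Pi\Delta_2\|\le\rho$ and $\|\Delta_1^\top\Delta_2\|\le\rho^2$. Then*
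$$\|\beta^{(k)}\|\le20+40\gamma(1+12\rho)^{3k}.$$

*Proof.* We use the theorem of Crouzeix and Palencia (2017): for every square matrix $A$ and polynomial $F$,
$$\|F(A)\|\le(1+\sqrt2)\max_{w\in\mathcal W}|F(w)|,\qquad\mathcal W:=\{v^*Av:v\in\mathbb C^p,\ \|v\|=1\}.$$

Let $E_a$ consist of the first $p$ columns of $\Delta_a$. Then
$$A=M^\top M+(\Pi E_1)^\top M+M^\top\Pi E_2+E_1^\top E_2 .$$
For a complex unit vector $v$ and $s=\|Mv\|$, it follows that
$$|v^*Av-s^2|\le2s\rho+\rho^2. \tag{6}$$
Thus $\operatorname{Re}v^*(A+6\rho^2I)v\ge s^2/2+3\rho^2$, and $A+6\rho^2I$ is invertible.

Put $\xi=b_2-M_2\beta=\Delta_2(-\beta^\top,1)^\top$. Then $\|\Pi\xi\|\le\sqrt2\rho$ and $\|E_1^\top\xi\|\le\sqrt2\rho^2$. The vector $v_0=(A+6\rho^2I)^{-1}M_1^\top\xi$ therefore satisfies
$$\tfrac12\|Mv_0\|^2+3\rho^2\|v_0\|^2\le|v_0^*M_1^\top\xi|\le\sqrt2\rho\|Mv_0\|+\sqrt2\rho^2\|v_0\| .$$
Since $\sqrt2\rho\|Mv_0\|\le\frac12\|Mv_0\|^2+\rho^2$, we get $3\|v_0\|^2\le1+\sqrt2\|v_0\|$. Hence $\|v_0\|\le1$. By (3),
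$$\beta^{(k)}=(I-r_k(A))\beta+F(A)v_0,\qquad F(w):=P_k(w)(w+6\rho^2). \tag{7}$$

Put $b=2\gamma(1+12\rho)^{3k}$. By (6) and Lemma A.2, $|r_k|\le b$ on $\mathcal W$. We claim that $|F|\le7(1+b)$ on $\mathcal W$.

If $|w|\ge\rho^2$, this follows from $F(w)=(1-r_k(w))(1+6\rho^2/w)$. Suppose instead that $w\in\mathcal W$ and $|w|<\rho^2$. The maximum principle on the disc of radius $\rho^2$, with Lemma A.2 at $s=0$, gives
$$|F(w)|\le7\big(1+2(1+12\rho)^{2k}\big).$$
This suffices if $\gamma=1$. If the task is $\lambda$-relevant, (6) gives $s^2\le2s\rho+2\rho^2$, so $\lambda\le s\le3\rho$. Then $\gamma(1+12\rho)^k\ge\big(e^{-\lambda}(1+4\lambda)\big)^k\ge1$, which proves the claim.

Now (7) gives $\|\beta^{(k)}\|\le8(1+\sqrt2)(1+b)\le20(1+b)$. ∎

**Lemma A.4 (Size of the perturbation).** *For $u\ge1$, the hypotheses of Lemma A.3 hold with $\rho=\rho_u:=C\sqrt{d_u/m}\;e^{Cu/m}$, with probability at least $1-Ce^{-u}$.*

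*Proof.* Write
$$\Delta_a=\frac m{G_a}\Xi_a+\Big(\frac m{G_a}-1\Big)W,\qquad\Xi_a:=\frac1m\sum_{j\in I_a}\big(2e^{\mathrm i\psi_j}z_j(x_j^\top,y_j)-W\big).$$
Let $\Pi'$ be a fixed real orthogonal projector of rank $d\le q$. Evaluate the real or imaginary part of a summand of $\Xi_a$ at two real unit vectors. By Assumption 2, the result is centered and sub-exponential with an absolute constant. Bernstein's inequality and $1/4$-nets of sizes $9^d$ and $9^{p+1}$ (Vershynin, 2018, Sections 2.8 and 4.4) give
$$\|\Pi'\Xi_a\|\le C\left(\sqrt{\frac{d+p+u}m}+\frac{d+p+u}m\right)$$
with probability at least $1-Ce^{-u}$. Chernoff's bound for the gamma law gives $|\log(G_a/m)|\le C(\sqrt{u/m}+u/m)$ with probability at least $1-2e^{-u}$. Since $d,p\le m$, on these events
$$\|\Pi'\Delta_a\|\le C\sqrt{\frac{d+p+u}m}\;e^{Cu/m}. \tag{8}$$

Taking $\Pi'=\Pi$ gives the first two hypotheses, because $p+u\le d_u$. For the third, let $\Pi_1$ project onto the span of the real and imaginary parts of the columns of $\Delta_1$. It has rank at most $2p+2$ and is independent of $\Delta_2$. Moreover,
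$$\|\Delta_1^\top\Delta_2\|\le\|\Delta_1\|\,\|\Pi_1\Delta_2\| .$$
Apply (8) to the first factor with $\Pi'=I$, and to the second conditionally on $\Delta_1$. The product is at most $C(d_u/m)e^{Cu/m}$. ∎

*Proof of Theorem 2.1.* Let $u\ge\ell$. We have $d_u\le(u/\ell)d_\ell$ and $\ell/m\le\sqrt{d_\ell/m}$. Hence, for an absolute $C_1\ge1$,
$$\log(1+12\rho_u)\le C\sqrt{\frac{d_u}m}+\frac{Cu}m\le C_1\,\frac u\ell\sqrt{\frac{d_\ell}m}.$$
Choose $c_1=1/(12C_1)$. Then $(1+12\rho_u)^{3k}\le e^{u/4}$, so Lemmas A.3 and A.4 give the tail bound in (1). Integrating it gives the second moment bound.

Also $k\le c_1\sqrt{\ell m}\le m$. The expression (3) has degree at most $k$ in each of the two independent matrices $[M_a,b_a]$. Applying Lemma A.1 twice gives
$$\mathbb E\tilde\beta=P_k(M^\top M)M^\top M\beta=\beta-r_k(M^\top M)\beta .$$
Finally, $|r_k|\le1$ on $[0,1]$, and $|r_k|\le1/T_k(\alpha_0)\le2e^{-2\lambda k}$ on $[\lambda^2,1]$. This proves the bias bound. ∎

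## B Proofs for Section 3

### B.1 Proof of Theorem 3.1

Put $\tilde y=\tilde\beta^\top x_{n+1}$ and $g_f=f(H)^2-2f(H)\tilde y$. The predictor (2) minimizes the empirical mean $\mathbb E_Ng_f$. Let
$$\bar\gamma^2:=\mathbb E_\pi\gamma^2\le e^{-2\lambda k_\ell}+\pi\{\sigma_{\min}(M)<\lambda\}.$$
Given the task, $\tilde\beta$ is independent of $H$. Theorem 2.1 therefore gives $\mathbb E\tilde y^2\le C(1+\bar\gamma^2e^{\ell/2})$ and
$$\big|\mathbb Eg_f-L_\pi(f)+\mathbb Ey_{n+1}^2\big|=2\Big|\mathbb E\Big[f(H)\,x_{n+1}^\top\big(\beta-\mathbb E[\tilde\beta\mid\text{task}]\big)\Big]\Big|\le4B\bar\gamma. \tag{9}$$

Let $v^2=N^{-1}\sum_j(B+|\tilde y_j|)^2$. Conditionally on the data and labels, the Rademacher average of $g_f$ has sub-Gaussian increments for the metric $2vN^{-1/2}\|f-f'\|_\infty$. Symmetrization and Dudley's entropy bound (Vershynin, 2018, Section 8.1) give
$$\mathbb E\sup_{f\in\mathcal F}|\mathbb E_Ng_f-\mathbb Eg_f|\le\frac{CB\,\mathbb Ev}{\sqrt N}\int_0^1\sqrt{h\log(e/\delta)}\,d\delta\le CB\big(B+\bar\gamma e^{\ell/4}\big)\sqrt{\frac hN}. \tag{10}$$
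The expected excess loss is at most twice the sum of the right sides of (9) and (10). Since $e^\ell\le N/h$, we have $e^{\ell/4}\sqrt{h/N}\le1$. Remark 2.1 completes the proof. ∎

### B.2 Proof of Theorem 3.2

Put $\gamma=e^{-\lambda k_\ell}$. Let $b_Q(\mathcal D)$ and $b_P(\mathcal D)$ be the means of one projected label when the continuation is drawn from $Q(\cdot\mid\mathcal D)$ and from $P_\pi(\cdot\mid\mathcal D)$, respectively. Independence of the rollouts and Pinsker's inequality give
$$\mathbb E\|\hat\beta_Q-b_Q\|^2\le R_\ell^2\eta,\qquad\mathbb E\|b_Q-b_P\|^2\le2R_\ell^2\eta .$$
By (1), for each task the projection changes the mean of the label by at most
$$\mathbb E(\|\tilde\beta\|-R_\ell)_+\le\int_\ell^\infty Ce^{-u}\cdot10\gamma e^{u/4}\,du\le C\gamma .$$
So the projected label has mean within $C\gamma$ of $\beta$. Since $\mathcal D'$ and $\mathcal D$ are independent given the task, $\|b_P-\mathbb E[\beta\mid\mathcal D]\|\le C\gamma$. Finally, $e^\ell\eta\le1$ gives $R_\ell^2\eta\le C(\eta+\gamma^2)$. Combining the three bounds proves the theorem. ∎

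### B.3 Proof of Theorem 3.3

Write $\kappa=\kappa_\ell$, and note that $\ell\ge1$.

**Lemma B.1 (Moment matching).** *Let $0<a\le S/3$ and let $K\ge1$ be an integer. There is a finitely supported signed measure $\nu$ on $\{\theta\in\mathbb R:a\le|\theta|\le S\}$ such that $|\nu|$ is a probability measure and*
$$\int\theta^j\,d\nu=0\quad(1\le j\le2K),\qquad\nu(\mathbb R)\ge e^{-3Ka/S}.$$

*Proof.* Let $w_0<\dots<w_K$ be the extremal points of the degree-$K$ Chebyshev polynomial on $[a^2,S^2]$. Let $l_i$ be the value at $0$ of the $i$-th Lagrange basis polynomial for these points. Then $\sum_il_iF(w_i)=F(0)$ whenever $\deg F\le K$. The $l_i$ alternate in sign. Taking $F$ to be the Chebyshev polynomial therefore gives
$$\sum_i|l_i|=T_K\Big(\frac{S^2+a^2}{S^2-a^2}\Big)=\cosh\big(2K\operatorname{artanh}(a/S)\big)\le e^{3Ka/S}.$$
Let $\nu$ put mass $l_i/(2\sum_j|l_j|)$ at each of $\pm\sqrt{w_i}$. ∎

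We write $\sigma(\theta)$ for the sign of $\nu(\{\theta\})$. If $\theta\sim|\nu|$, then $\mathbb E\sigma(\theta)=\nu(\mathbb R)$.

Each construction below specifies a family of tasks indexed by $(\Theta,\beta)$, with $M=\Theta$, and a random pair $(\Theta,\beta_0)$ with $\|\beta_0\|\le1$. For an amplitude $\zeta\in(0,1]$ and a sign $\tau$, let $\pi_\tau$ be the law of the task $(\Theta,\tau\zeta\beta_0)$. Let $P_\tau$ be the resulting law of one confounded sequence, and put $\delta_0:=\mathbb E\langle\beta_0,e_1\rangle$.

We call the construction *hard* if, for every $\zeta$, its tasks satisfy Assumptions 1 and 2, are $\lambda$-relevant, and
$$\delta_0\ge\tfrac12e^{-C\kappa\ell},\qquad m\|\Theta\beta_0\|^2\le d_\ell,\qquad\mathrm{TV}(P_+,P_-)\le\frac{\delta_0^2}{8N}. \tag{11}$$

The *Gaussian task* $(\Theta,\beta)$ is
$$x=\Theta^\top z+u,\qquad y=\beta^\top x-\beta^\top u+\epsilon,$$
where $z,u,\epsilon$ are independent standard Gaussians. This is the model of Liang et al. (2024) with confounder $u$. Given $z$, the vector $(x,y)$ has law $\mathcal N(W^\top z,I)$, where $W=[\Theta,\Theta\beta]$. Both assumptions hold if $\|\Theta\|\le1/2$ and $\|\beta\|\le1$.

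**Lemma B.2 (Gaussian construction).** *There is an absolute constant $c_0>0$ such that, if $\log N\le m$ and $\kappa\le c_0$, a hard construction with Gaussian tasks exists.*

*Proof.* Let $c_2$ be a sufficiently small absolute constant, and set
$$\varrho=c_2\sqrt{d_\ell/m},\qquad S=e^{-2}\varrho,\qquad K=\lceil4\ell\rceil,\qquad c_0=e^{-2}c_2/6 .$$
Since $d_\ell\le2m$, we may assume $S\le1/4$. The condition $\kappa\le c_0$ says that $2\lambda\le S/3$. Take $\nu$ from Lemma B.1 with $a=2\lambda$. Then $\nu(\mathbb R)\ge e^{-K\kappa/c_0}\ge e^{-K}$.

**Step 1: The tasks.** Let $p'=\lceil p/2\rceil$. Draw a uniformly random orthonormal frame $v_1,\dots,v_{p'}$ in $\mathbb R^p$, and independent $\theta_1,\dots,\theta_{p'}\sim|\nu|$. Put
$$\Omega=2\lambda I+\sum_{i=1}^{p'}(\theta_i-2\lambda)v_iv_i^\top,\qquad\beta_0=\sum_{i=1}^{p'}\sigma(\theta_i)\langle v_i,e_1\rangle v_i .$$
The singular values of $\Omega$ lie in $[2\lambda,S]$. Also $\|\beta_0\|\le1$ and $\delta_0=\nu(\mathbb R)p'/p\ge\nu(\mathbb R)/2$. We distinguish two cases.

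- *Case I: $q\le640(p+\ell)$.* Let $\Theta$ be $\Omega$ with $q-p$ zero rows appended.
- *Case II: $q>640(p+\ell)$.* Let $\Theta=\Gamma\Omega/\sqrt q$. Here $\Gamma$ is an independent $q\times p$ standard Gaussian matrix, conditioned on all singular values of $\Gamma/\sqrt q$ lying in $[1/2,3/2]$.

In both cases the singular values of $\Theta$ lie in $[\lambda,3S/2]$. Only the last inequality in (11) remains to be proved.

**Step 2: Reduction to one noisy matrix.** For a $j\times l$ standard Gaussian matrix with $j\ge l$, each of the events $\sigma_{\max}>\sqrt j+\sqrt l+t$ and $\sigma_{\min}<\sqrt j-\sqrt l-t$ has probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).

In Case II, the conditioning event therefore fails with probability at most $2e^{-q/32}\le2e^{-4K}$. We drop the conditioning, which changes $\mathrm{TV}(P_+,P_-)$ by at most $4e^{-4K}$.

Put $m'=100m$. The instrument matrix $Z$ of a sequence has at most $4m$ rows, and $K\le5m$. So $\|Z\|^2\le m'$ except with probability $e^{-4K}$. Let
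$$Y=\sqrt{m'}\,W+G,$$
where $G$ is a standard Gaussian matrix. Given $Z$ with $\|Z\|^2\le m'$, the rest of the sequence can be simulated from $Y$: add to $ZY/\sqrt{m'}$ a matrix with independent $\mathcal N(0,I-ZZ^\top/m')$ columns. Writing $P^Y_\tau$ for the law of $Y$, we obtain
$$\mathrm{TV}(P_+,P_-)\le5e^{-4K}+\mathrm{TV}(P^Y_+,P^Y_-). \tag{12}$$

**Step 3: Changing one direction at a time.** We pass from $\zeta\beta_0$ to $-\zeta\beta_0$ by reversing the signs of its $p'$ summands one by one. Consider the $i$-th reversal, and condition on $(v_j,\theta_j)_{j\ne i}$. Then $v=v_i$ is uniform on the unit sphere of a fixed subspace $V$ of dimension $p-p'+1\ge p/2$.

Let $\varphi_{\theta,\sigma}$ be the density of $Y$ when $\theta_i=\theta$ and the $i$-th summand of $\beta$ is $\sigma\zeta\langle v,e_1\rangle v$. This density is averaged over $v$, and is taken relative to a Gaussian law $P_0$ specified in Step 4. Up to sign, the reversal changes the conditional density by
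$$\int(\varphi_{\theta,+}-\varphi_{\theta,-})\,d\nu(\theta). \tag{13}$$
Note that $\varphi_{0,+}=\varphi_{0,-}$, since $\sigma$ enters $W$ only through $\theta\sigma$.

Let $v'$ be an independent copy of $v$, and put $o=\max\{|\langle v,v'\rangle|,|\langle v,e_1\rangle|\}$. We claim that $\theta\mapsto\varphi_{\theta,\sigma}(Y)$ extends holomorphically to a neighborhood of the disc $|\theta|\le\varrho$, and that on this disc
$$\|\varphi_{\theta,\sigma}\|^2_{L^2(P_0)}\le\mathbb E\exp\Big(\frac{(p+\ell)o^2}{16}\Big)\le2e^\ell. \tag{14}$$

The second inequality is immediate if $\ell\ge p$. If $\ell<p$, then $(p+\ell)/16\le\dim V/4$. The even moments of each of the two inner products are at most those of $\mathcal N(0,1/\dim V)$. So the expectation is at most $2\sqrt2$.

**Step 4: The first inequality in (14).**

*Case I.* The nonzero rows of $\sqrt{m'}\,W$ form a fixed matrix plus
$$J_v=\sqrt{m'}\;v\,\big((\theta-2\lambda)v^\top,\ \theta\sigma\zeta\langle v,e_1\rangle\big).$$
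Let $P_0$ be the law of $Y$ with $J_v$ omitted. Let $Y_0$ be the first $p$ rows of $Y$, centered under $P_0$. With $\langle\cdot,\cdot\rangle$ the bilinear trace pairing,
$$\varphi_{\theta,\sigma}=\mathbb E_v\exp\big(\langle J_v,Y_0\rangle-\tfrac12\langle J_v,J_v\rangle\big).$$
This is entire in $\theta$, and its squared norm is $\mathbb E\exp\langle J_v,\overline{J_{v'}}\rangle$. We have
$$\langle J_v,\overline{J_{v'}}\rangle=m'\Big(|\theta-2\lambda|^2\langle v,v'\rangle^2+|\theta|^2\zeta^2\langle v,v'\rangle\langle v,e_1\rangle\langle v',e_1\rangle\Big)\le5m'\varrho^2o^2 .$$
In this case $m'\varrho^2=100c_2^2d_\ell\le Cc_2^2(p+\ell)$. So (14) holds for small $c_2$.

*Case II.* Put $\check v=(v,0)$ and $w=(v,\sigma\zeta\langle v,e_1\rangle)$ in $\mathbb R^{p+1}$. Define $w_j$ in the same way for $j\ne i$, using the current sign of the $j$-th summand. Integrating out $\Gamma$, the rows of $Y$ given $v$ are independent centered Gaussians with covariance
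$$\Sigma_0+\frac{m'}q\big(\theta^2ww^\top-4\lambda^2\check v\check v^\top\big),\qquad\Sigma_0:=I+\frac{m'}q\Big(\sum_{j\ne i}\theta_j^2w_jw_j^\top+4\lambda^2\Pi_V\Big).$$
Here $\Pi_V$ projects onto $V\times\{0\}$. Let $P_0$ have independent $\mathcal N(0,\Sigma_0)$ rows. After whitening by $\Sigma_0$, the covariance is $I+A_v$, where
$$A_v=U_vDU_v^\top,\qquad U_v=\Sigma_0^{-1/2}[w,\check v],\qquad D=\frac{m'}q\operatorname{diag}(\theta^2,-4\lambda^2).$$
Since $d_\ell\le2q$, we have $\|A_v\|\le3m'\varrho^2/q<1/4$ for small $c_2$.

Let $\mathcal L_A$ be the density of $\mathcal N(0,I+A)$ relative to $\mathcal N(0,I)$. For real symmetric $A,A'$ of norm below $1/4$, Gaussian integration gives
$$\mathbb E_{\mathcal N(0,I)}[\mathcal L_A\mathcal L_{A'}]=\det(I-AA')^{-1/2}.$$
The formula for $\mathcal L_A$ is holomorphic on complex symmetric matrices of norm below $1/4$. On this set the real part of $(I+A)^{-1}+(I+A')^{-1}-I$ is at least $I/3$, so the integral converges locally uniformly. The identity therefore persists by analytic continuation, and
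$$\|\varphi_{\theta,\sigma}\|^2_{L^2(P_0)}=\mathbb E\det\big(I-A_v\overline{A_{v'}}\big)^{-q/2}.$$

The nonzero eigenvalues of $A_v\overline{A_{v'}}$ are those of the $2\times2$ matrix $DO\overline DO^\top$, where $O=U_v^\top U_{v'}$. The matrix $\Sigma_0\succeq I$ acts as a scalar on $V\times\{0\}$. Hence one entry of $O$ has modulus at most $2o$, and the other three have modulus at most $o$. Both eigenvalues thus have modulus at most
$$b:=7(m'\varrho^2/q)^2o^2\le1/2 .$$
The integrand has modulus at most $(1-b)^{-q}\le e^{2qb}$. Since $d_\ell^2\le2q(p+\ell)$, we have $2qb\le Cc_2^4(p+\ell)o^2$. So (14) again holds for small $c_2$.

**Step 5: Conclusion.** Expand $\varphi_{\theta,+}-\varphi_{\theta,-}=\sum_{j\ge1}\theta^jh_j$. Cauchy's formula and (14) give $\|h_j\|_{L^2(P_0)}\le3e^{\ell/2}\varrho^{-j}$. The terms with $j\le2K$ vanish in (13). So the $L^1(P_0)$ norm of (13) is at most
$$3e^{\ell/2}\sum_{j>2K}(S/\varrho)^j\le e^{\ell/2-4K}.$$
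Sum over the $p'\le N=e^\ell$ reversals and use (12). Since $K\ge4\ell$ and $\delta_0\ge e^{-K}/2$,
$$\mathrm{TV}(P_+,P_-)\le2e^{2\ell-4K}\le\frac{e^{-2K-\ell}}{32}\le\frac{\delta_0^2}{8N}.\qquad∎$$

**Lemma B.3 (Binary construction).** *If $\log N>m$, there is a hard construction with $P_+=P_-$.*

*Proof.* Take $\nu$ from Lemma B.1 with $a=\lambda$, $S=1/4$ and $K=2m$. Draw $\theta\sim|\nu|$ and put $\beta_0=\sigma(\theta)e_1$. In this proof, subscripts denote coordinates. For $\beta=\beta_1e_1$, let $(z_1,x_1,y)\in\{\pm1\}^3$ have probabilities
$$\tfrac18\big(1+\theta z_1x_1+\theta\beta_1z_1y\big).$$
Independently, let $z_2,\dots,z_q$ be standard Gaussians. For $2\le j\le p$, let $x_j$ be $z_j/2$ plus independent standard Gaussian noise.

Then $\mathbb E[z(y-\beta^\top x)]=0$, and $M$ is $\operatorname{diag}(\theta,\frac12,\dots,\frac12)$ with zero rows appended. Each of the vectors $z$ and $(x,y)$ has independent coordinates, which are uniform signs or centered Gaussians of variance at most $5/4$. So both assumptions hold, and the task is $\lambda$-relevant.

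For fixed $\beta_1$, the likelihood of a sequence is a polynomial in $\theta$ of degree at most $n+2m\le2K$. Its constant term does not depend on $\beta_1$. The difference $P_+-P_-$ is the $\nu$-integral of the difference of the likelihoods at $\beta_1=\pm\zeta$, and so it vanishes.

Finally, $\ell=m$ gives $m\le d_\ell\le2m$ and $\kappa\ell\ge\lambda m/\sqrt2$. Since $\delta_0\ge e^{-24\lambda m}$, (11) holds. ∎

*Proof of Theorem 3.3.* For densities $f_+,f_-$, write $\mathrm{Hel}^2=\int(\sqrt{f_+}-\sqrt{f_-})^2$. This quantity is subadditive over products and satisfies
$$\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\mathrm{Hel}^2\le\min\{2\,\mathrm{TV},\mathrm{KL}\}. \tag{15}$$
In both task families, single samples from $(\Theta,\beta)$ and $(\Theta,-\beta)$ satisfy
$$\mathrm{Hel}^2\le8\|\Theta\beta\|^2. \tag{16}$$
Indeed, the KL divergence is $2\|\Theta\beta\|^2$ in the Gaussian family, and the $\chi^2$ divergence is at most $8\|\Theta\beta\|^2$ in the binary family.

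With our query, $L_\pi(f)$ equals $\mathbb E(\beta_1-f)^2$ up to an additive constant, where $\beta_1=\langle\beta,e_1\rangle$. Assume first that $\log N>m$ or $\kappa\le c_0$, so that a hard construction exists.

(i) Take $\zeta=1$. We may assume that predictors take values in $[-1,1]$. By Jensen's inequality, a fixed $f$ has excess loss at least $(\mathbb E_\tau f-\tau\delta_0)^2$ under $\pi_\tau$. By (11), $|\mathbb E_+f-\mathbb E_-f|\le\delta_0$. So its two excess losses sum to at least $\delta_0^2/2$. The corpora under $\pi_+$ and $\pi_-$ can be coupled to agree with probability at least $7/8$. Hence one of the two expected excess losses of any algorithm is at least $\delta_0^2/5$.

(ii) Take $\zeta^2=\delta_0^2/(64d_\ell)$, and draw $\tau$ uniformly. Let $\mathcal G$ be generated by the corpus, the test context and the test pair $(\Theta,\beta_0)$. The law of this pair does not depend on $\tau$. By (11), (15) and (16),
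$$\mathbb E\big(\mathbb E[\tau\mid\mathcal G]\big)^2\le2N\,\mathrm{TV}(P_+,P_-)+\frac{8n\zeta^2d_\ell}m\le\frac{\delta_0^2}2 .$$
Since $|\mathbb E[\beta_1\mid\mathcal G]|\le\zeta|\mathbb E[\tau\mid\mathcal G]|$, every algorithm has average loss at least $\mathbb E\beta_1^2-\zeta^2\delta_0^2/2$. Under $\pi_\tau$, the constant $\tau\zeta\delta_0$ has loss $\mathbb E\beta_1^2-\zeta^2\delta_0^2$. The average difference is at least $\zeta^2\delta_0^2/2=\delta_0^4/(128d_\ell)$.

(iii) Use the pair from (i). Let $Q$ be the conditional law of $\mathcal D'$ given $\mathcal D$ under $\bar P=(P_++P_-)/2$. The chain rule and (15) give
$$\mathcal K_{\pi_\tau}(Q)\le\mathrm{KL}(P_\tau\|\bar P)\le\chi^2(P_\tau\|\bar P)\le\mathrm{Hel}^2(P_+,P_-)\le1/N .$$
A predictor built from $Q$ is the output of an algorithm that ignores its corpus, so (i) applies to it.

It remains to treat $\log N\le m$ and $\kappa>c_0$. Use Gaussian tasks with $\beta_0=e_1$, and with $\Theta$ equal to $\lambda I$ with zero rows appended. Put $\zeta^2=\min\{1,(96Nm\lambda^2)^{-1}\}$. The corpus and test context contain at most $6Nm$ samples, so (16) bounds their joint $\mathrm{Hel}^2$ by $1/2$.

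The argument for (ii), now with $\delta_0=1$, gives excess loss at least $\zeta^2/2$ over a constant predictor. Since $d_\ell\le2N$,
$$Nm\lambda^2=N\kappa^2d_\ell\le2\kappa^2e^{2\ell}\le e^{C\kappa\ell}.$$
This proves (i) and (ii). By (16), $\mathrm{Hel}^2(P_+,P_-)\le1/N$, so (iii) follows as before. ∎

### B.4 Proof of Corollary 3.1

(i) The two Bayes predictors in Theorem 3.3(i) form a class with bound $1$ and complexity $1$. This gives the lower bound, for every $h\ge1$.

The upper bound is trivial for $N<8$. Otherwise apply Theorem 3.1. Its parameter $\ell'=\min\{\log(N/h),m\}$ lies in $[\ell/2,\ell]$, so $\kappa_{\ell'}\ell'\ge\kappa_\ell\ell/2$.

(ii) Since $p\le q$, we have $d_\ell^2\asymp pq+q\ell+\ell^2$. Therefore
$$\kappa_\ell\ell\asymp\mu\,\min\left\{\frac{\ell}{(pq)^{1/4}},\ \frac{\ell^{3/4}}{q^{1/4}},\ \ell^{1/2}\right\}. \tag{17}$$
If $\mathcal R(N,h)\le\varepsilon$, the lower bound forces $\kappa_\ell\ell\ge cs$. By (17), $\log N\ge\ell\ge c\Lambda$. Also $\kappa_\ell\ell\le\lambda m$, so $s\le C\lambda m$.

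Conversely, let $C'$ be a large absolute constant. If $s\le c\lambda m$ with $c$ small enough, then $C'\Lambda\le m$, because $p\le q\le m$. The assumed bound on $N$ then gives $\ell'\ge C'\Lambda$ and $h/N\le\varepsilon^2/C'$. By (17) at $\ell'$, the bound in Theorem 3.1 is at most $\varepsilon$ once $C'$ is large enough. ∎
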